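\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\boldsymbol{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CV}{{\normalfont\textsc{CrossVal}}}
\newcommand{\SCV}{{\normalfont\textsc{ShareCrossVal}}}
\newcommand{\DCV}{{\normalfont\textsc{DetCrossVal}}}

\title{Approximate Proportionality with \\ Strategic Proposers in \\ End-to-End Participatory Budgeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proportionality guarantees in participatory budgeting refer to the projects on the ballot, but these are proposed by participants who may keep their ideas to themselves. We show that approximate proportionality can also be guaranteed against projects that nobody proposed. We allow arbitrary costs and monotone utilities, and assume that proposals are strategic while votes are sincere. We construct a randomised rule under which every Nash equilibrium of the proposal stage, and even every coarse correlated equilibrium, has the following property: no group can more than triple the expected utility of each of its members by spending $1/38$ of its share of the budget on a bundle of projects known to one of them. By contrast, if proposing truthfully is a dominant strategy, the product of the two approximation factors is at least the number of agents, a bound that random dictatorship attains. Our rule puts every proposal to the vote, and we make no claim about its running time.
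\end{abstract}

\section{Introduction}

In participatory budgeting (PB), residents influence public spending twice. They first propose projects, and they then vote on which ones to fund. A central goal of the theory of PB is \emph{proportionality}: no group should be able to do much better by spending its own share of the budget \citep{FGM16,JMW20}. Such guarantees are stated relative to the shortlist. They say nothing about a project that half of the city would like, if the one person who thought of it chose not to propose it.

Rey, Endriss, and de Haan \citep{REH21} introduced an end-to-end model in which this problem can be posed. Each agent is aware of only some of the conceivable projects and decides which of them to propose. They showed that agents can gain by withholding projects, and they suggested looking for rules that use the whole profile of proposals to enforce fairness across the two stages. Flanigan and Voli\'c \citep{FV26} also ask which proportionality axioms can be achieved by the entire process.

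\medskip

We give two answers, both for monotone utilities, arbitrary costs, and sincere voting in the second stage. Say that an outcome is in the \emph{$(\lambda,\beta)$-core} if no group can multiply the expected utility of each of its members by more than $\beta$ while spending at most $1/\lambda$ of its share of the budget. The group may use any bundle of projects known to a single one of its members, whether or not it was proposed.

The first answer is that truthful proposals are too expensive. With $n$ agents, a first-stage strategy-proof rule can guarantee the $(\lambda,\beta)$-core only if $\lambda\beta\geq n$, even if it randomises and leaves money unspent (Theorem~\ref{thm:fssp}). Random dictatorship attains this bound.

The second answer is our main result. Truthful proposals are not needed.

\begin{quote}
\emph{There is a randomised rule for which every equilibrium of the proposal stage, whether pure, mixed, or coarse correlated, yields an outcome in the $(38,3)$-core} (Theorem~\ref{thm:main}).
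\end{quote}

\noindent The constants do not depend on the number of agents, the number of projects, or the budget. All we need from the agents is that each does at least as well as she would by proposing everything she knows. The result extends to private information about awareness and preferences. One variant of the rule gives groups their full share ($\lambda=1$ and $\beta=225$). Another is deterministic, with $\lambda$ logarithmic in the ratio of the budget to the smallest cost.

It is not enough to select a core outcome from the shortlist (Section~\ref{sec:example}). A new proposal may cause the rule to serve its supporters in some other way, leaving the proposer with nothing. We therefore want a rule that serves the \emph{proposer} whenever her bundle would have blocked the previous outcome. The difficulty is that this promise is made to all $n$ agents at once. We test each agent's proposals against an outcome computed from the proposals of a random half of the others. Our main lemma shows that one successful bundle per agent can always be funded within the budget.

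\paragraph{Related work.}
The core was brought to PB by Fain, Goel, and Munagala \citep{FGM16}. Cheng et al.\ \citep{CJMW20} introduced stable lotteries. Jiang, Munagala, and Wang \citep{JMW20} proved that approximately stable lotteries and committees exist for all monotone preferences. Their lottery is our building block, and our deterministic variant adapts their rounding by quantiles. For additive utilities, Skowron \citep{Sko26} obtains the core up to one project. All of this work takes the set of projects as given. Generative social choice \citep{FGP24} provides representation relative to unlisted alternatives, but obtains them from an oracle with no interests of its own.

Incentives to change the set of alternatives are studied in strategic candidacy \citep{DJL01} and in project submission games \citep{FJKLP25}. In the latter, proposers maximise the money spent on their own projects, and the theoretical results concern the existence and complexity of equilibria. Elkind, Han, and Xia \citep{EHX26} ask for shortlisting procedures that recover an axiom with respect to all alternatives, and raise the question of strategic shortlisters. We know of no earlier constant-factor guarantee against unproposed projects when proposers are strategic. Strategic \emph{voting} is a separate obstacle to proportionality \citep{Pet18}, which we do not address.

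Randomly splitting the agents is a familiar device in auctions \citep{GHKSW06}, where it is also analysed through random walks, and in impartial selection \citep{AFPT11}. Averaging over all samples is a form of bagging \citep{Bre96}. Our main lemma draws on two ideas from learning theory: bounding the set of points on which a sampled learner often errs \citep{AHLZ24}, and comparing errors inside and outside the sample with an offset \citep{LRS15}. Using one fixed deviation to handle all equilibria follows Roughgarden \citep{Rou15}.

\paragraph{Paper outline.}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:rules} constructs our rule. Section~\ref{sec:example} gives an example. Section~\ref{sec:axioms} proves the axiomatic properties of the rule, and Section~\ref{sec:incentives} contains the results on first-stage incentives.

\section{The Model}
\label{sec:model}

We use the framework of \citep{REH21} with two changes. Rules may randomise, and preferences over outcomes are fixed in advance instead of being derived from an ideal set that varies with the shortlist.

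\subsection{Basic Notation}

There is a set $\N=\{1,\ldots,n\}$ of agents, a finite set $\mathbb{P}$ of conceivable projects, and a budget $b>0$. Project $p$ has cost $c(p)\in(0,b]$. A \emph{bundle} is a set $T\subseteq\mathbb{P}$, with cost $c(T)=\sum_{p\in T}c(p)$. It is \emph{feasible} if $c(T)\leq b$.

\subsection{Agent Preferences}

Agent $i$ has a utility function $u_i:2^{\mathbb{P}}\to\mathbb{R}_{\geq0}$ with $u_i(\emptyset)=0$. It is \emph{monotone}: $S\subseteq T$ implies $u_i(S)\leq u_i(T)$. This covers approval utilities, additive utilities, substitutes, and complements. Lotteries are evaluated by expected utility. For bundles $T$ and $\pi$, we write
\[v(T,\pi)=|\{i\in\N \mid u_i(T)>u_i(\pi)\}|.\]

\subsection{The Two Stages}

Agent $i$ has an \emph{awareness set} $C_i\subseteq\mathbb{P}$, which the organiser does not know. In the first stage she proposes a set $P_i\subseteq C_i$. We write $\PP=(P_1,\ldots,P_n)$ for the resulting profile and $\bigcup\PP$ for the set of proposed projects. Replacing $P_j$ by $P_j'$ gives the profile $(\PP_{-j},P_j')$. In the second stage the agents see the proposals and report their preferences over them sincerely.

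An \emph{end-to-end rule} $F$ maps $\PP$, together with the agents' utilities for the subsets of $\bigcup\PP$, to a random feasible bundle $F(\PP)\subseteq\bigcup\PP$. A shortlisting rule followed by an allocation rule is a special case. The rules we construct shortlist every proposal, remember who proposed what, and use only ordinal comparisons between bundles.

\subsection{Equilibria and the Core}

We need only a weak assumption on behaviour in the first stage.

\begin{definition}[Prudence]
A distribution $\sigma$ over profiles with $P_i\subseteq C_i$ for all $i$ is \emph{prudent} for $F$ if, for every agent $j$,
\[\E\big[u_j(F(\PP))\big]\ \geq\ \E\big[u_j(F(\PP_{-j},C_j))\big].\]
Expectations are over $\PP\sim\sigma$ and the independent randomness of $F$. The \emph{outcome} of $\sigma$ is the random bundle $F(\PP)$. We call $\sigma$ \emph{pure} if it consists of one profile.
\end{definition}

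\noindent A coarse correlated equilibrium satisfies this inequality for every fixed deviation, so it is prudent. In particular, so is every mixed Nash equilibrium, and one exists because the game is finite. The profile in which everyone proposes everything she knows is prudent as well.

\begin{definition}[End-to-End Core]
Let $\lambda,\beta\geq1$. A group $G\subseteq\N$ \emph{$(\lambda,\beta)$-blocks} a random bundle $\pi$ if there are a member $j\in G$ and a non-empty bundle $T\subseteq C_j$ such that
\[c(T)\leq\frac{|G|}{n}\cdot\frac{b}{\lambda}\qquad\text{and}\qquad u_i(T)>\beta\cdot\E[u_i(\pi)]\quad\text{for all }i\in G.\]
If no group does so, then $\pi$ is in the \emph{$(\lambda,\beta)$-core}.
\end{definition}

\noindent The other members of $G$ need not be aware of any project in $T$.

\section{Cross-Validation Rules}
\label{sec:rules}

Our construction produces a random \emph{family} of bundles, which we then turn into a budget allocation. It has a parameter $B>0$. A bundle is \emph{small} if it is non-empty and costs at most $\min\{B,b\}$. Let $\T(Q)$ be the set of small bundles contained in $Q\subseteq\mathbb{P}$. For a family $\X$ of bundles, put
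\[c(\X)=\sum_{S\in\X}c(S),\qquad u_i(\X)=\max_{S\in\X}u_i(S),\qquad v(T,\X)=|\{i\in\N\mid u_i(T)>u_i(\X)\}|,\]
where the empty maximum is $0$. Enlarging $\X$ cannot increase $v(T,\X)$.

\subsection{Stable Lotteries}

We start from the stable lottery of Jiang, Munagala, and Wang \citep[Theorem~2]{JMW20}. We need it for families of small bundles, so we reproduce their argument in that form, using pipage rounding \citep{AS04}.

\begin{lemma}
\label{lem:lottery}
For every $Q\subseteq\mathbb{P}$ and $K>0$, there is a lottery $L(Q,K)$ over families $\X\subseteq\T(Q)$ with $c(\X)\leq K+B$ such that
\[\E[v(T,\X)]<\frac{n\,c(T)}{K}\qquad\text{for all }T\in\T(Q).\]
\end{lemma}

\begin{proof}
If $\T(Q)$ is empty, take the empty family. Otherwise, let $y$ be a probability distribution on $\T(Q)$, and put $t=K/\sum_T y_Tc(T)$. By the minimax theorem, it suffices to find a family $\X\subseteq\T(Q)$ with $c(\X)\leq K+B$ and $\sum_Ty_T\,v(T,\X)<n/t$.

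For $x\in[0,1]^{\T(Q)}$, define
\[g(x)=\sum_{i\in\N}\ \sum_{T\in\T(Q)}y_T\prod_{\substack{S\in\T(Q)\\ u_i(S)\geq u_i(T)}}(1-x_S).\]
Start with $x_S=\min\{1,ty_S\}$. Then $\sum_Sx_Sc(S)\leq K$ and $1-x_S\leq e^{-ty_S}$. Fix an agent $i$, list the bundles in order of non-increasing $u_i$, and let $Y_h$ be the total $y$-weight of the first $h$ of them. Her contribution to $g(x)$ is at most
\[\sum_h(Y_h-Y_{h-1})e^{-tY_h}\leq\int_0^1e^{-ts}\,ds<\frac1t.\]
Hence $g(x)<n/t$.

Suppose two coordinates $x_S$ and $x_{S'}$ are fractional. Adding $z/c(S)$ to the first and subtracting $z/c(S')$ from the second preserves the total cost. Each product in $g$ is concave in $z$. We can therefore move in one of the two directions until a coordinate becomes integral, without increasing $g$. Repeat until at most one coordinate is fractional, and raise that one to $1$. This last step adds at most $B$ to the cost and does not increase $g$.

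Let $\X=\{S\mid x_S=1\}$. If $u_i(T)>u_i(\X)$, then the product for $i$ and $T$ equals $1$. Thus $\sum_Ty_T\,v(T,\X)\leq g(x)<n/t$.
\end{proof}

\noindent For given costs and parameters, we fix a choice of $L(Q,K)$ that depends only on $Q$ and on how the agents rank the subsets of $Q$.

\subsection{Testing the Proposals}

Fix a profile $\PP$. For $R\subseteq\N$, let
\[L_R=L\Big(\bigcup_{\ell\in R}P_\ell,\ 4B\Big).\]
This lottery uses only the proposals of the agents in $R$, but the votes of all $n$ agents.

\begin{definition}[Scores and Claims]
The \emph{score} of a bundle $T$ for agent $j$ is
\[s_j(T)=\frac{1}{2^{n-1}}\sum_{R\subseteq\N\setminus\{j\}}\E_{\X\sim L_R}[v(T,\X)].\]
A small bundle $T$ \emph{passes} for $j$ if $s_j(T)\geq n\,c(T)/B$. Let $Z$ be the set of agents $j$ for whom some bundle in $\T(P_j)$ passes. The \emph{claim} $T_j$ of $j\in Z$ is her favourite such bundle, with ties broken in a fixed order.
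\end{definition}

\noindent The function $s_j$ does not depend on $P_j$. Also, since scores average over all sets $R$, the claims are not random. The next lemma is the main step of the paper.

\begin{lemma}
\label{lem:claims}
For every profile, $\sum_{j\in Z}c(T_j)\leq\frac{20}{3}B$.
\end{lemma}

\begin{proof}
Draw $R\subseteq\N$ uniformly at random, and then draw $\X$ from $L_R$. Put $\xi_j=1$ if $j\notin R$ and $\xi_j=-2$ if $j\in R$. We bound the expectation of
\[D=\sum_{j\in Z}\xi_j\,v(T_j,\X)\]
from both sides.

For the lower bound, fix $j\in Z$. Conditional on $j\notin R$, the expectation of $v(T_j,\X)$ is $s_j(T_j)\geq n\,c(T_j)/B$. If $j\in R$, then $T_j$ is contained in the proposals of $R$. So by Lemma~\ref{lem:lottery}, the expectation conditional on $j\in R$ is at most $n\,c(T_j)/(4B)$. Therefore
\begin{equation}
\label{eq:lower}
\E[D]\ \geq\ \sum_{j\in Z}\left(\frac12\cdot\frac{n\,c(T_j)}{B}-\frac12\cdot2\cdot\frac{n\,c(T_j)}{4B}\right)=\frac{n}{4B}\sum_{j\in Z}c(T_j).
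\end{equation}

For the upper bound, exchange the order of summation:
\[D=\sum_{i\in\N}\ \sum_{\substack{j\in Z\\ u_i(T_j)>u_i(\X)}}\xi_j.\]
Fix $i$ and list $Z$ as $j_1,j_2,\ldots$ in order of non-increasing $u_i(T_j)$. This order does not depend on $R$. Whatever $\X$ is, the agents $j$ with $u_i(T_j)>u_i(\X)$ form a prefix of the list. Hence the inner sum is at most
\[M_i=\max_{0\leq h\leq|Z|}\ (\xi_{j_1}+\cdots+\xi_{j_h}).\]
The variables $\xi_j$ are independent, and $\E[(8/5)^{\xi_j}]=\frac12\left(\frac85+\frac{25}{64}\right)=\frac{637}{640}<1$. So $(8/5)^{\xi_{j_1}+\cdots+\xi_{j_h}}$ is a non-negative supermartingale starting at $1$. The maximal inequality gives $\Pr[M_i\geq a]\leq(5/8)^a$, and thus $\E[M_i]\leq\sum_{a\geq1}(5/8)^a=5/3$.

It follows that $\E[D]\leq5n/3$. Together with \eqref{eq:lower}, this proves the lemma.
\end{proof}

\subsection{From Families to Budget Allocations}

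\begin{definition}[Cross-Validated Family]
Draw $R\subseteq\N$ uniformly at random. The \emph{cross-validated family} $\X_B(\PP)$ is the union of four families: one drawn from $L_R$, one drawn from $L_{\N\setminus R}$, one drawn from $L(\bigcup\PP,B)$, and the family $\{T_j\mid j\in Z\}$ of all claims.
\end{definition}

\noindent By Lemmas~\ref{lem:lottery} and~\ref{lem:claims}, every realisation satisfies
\begin{equation}
\label{eq:cost}
c(\X_B(\PP))\leq5B+5B+2B+\tfrac{20}{3}B<19B.
\end{equation}

\begin{definition}[Cross-Validation Rule]
The rule \CV{} sets $B=b/19$ and funds the union of the bundles in $\X_B(\PP)$.
\end{definition}

\noindent By \eqref{eq:cost}, its outcome is always feasible.

We also use a variant called \SCV{}, which sets $B=2b$. It places the bundles of $\X_B(\PP)$ one by one into bins of capacity $b$, opening a new bin whenever the next bundle does not fit. Any two consecutive bins hold a total cost above $b$, and the total cost is below $38b$, so at most $75$ bins are used. The rule adds empty bins to reach exactly $75$ and funds the contents of a uniformly random bin.

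\section{End-to-End Example}
\label{sec:example}

The following example shows that exact proportionality on every shortlist gives no constant end-to-end guarantee.

\medskip

There are $n=2h$ agents, the budget is $b=h$, and all projects cost $1$. Each agent $i$ is aware of a personal project $e_i$. Agent $n$ is also aware of a fountain $f$. The utility of a bundle is that of its best project. The non-zero utilities are as follows, where $H>1$ is large.
\begin{center}
\begin{tabular}{lccc}
\toprule
\textbf{Agent $i$} & \textbf{Awareness set} & \textbf{Utility of $e_i$} & \textbf{Utility of $f$}\\
\midrule
$1,\ldots,h$ & $\{e_i\}$ & $1$ & $1/2$\\
$h+1,\ldots,n-1$ & $\{e_i\}$ & $1$ & --\\
$n$ & $\{e_n,f\}$ & $1$ & $H$\\
\bottomrule
\end{tabular}
\end{center}

Consider the following rule. If $f$ is not proposed, fund the proposed projects among $e_{h+1},\ldots,e_n$. If $f$ is proposed, fund the proposed projects among $e_1,\ldots,e_h$, and add $f$ if money remains. A bundle of $t$ proposed projects is strictly preferred to the outcome by at most $t$ agents, while $2t$ agents are needed to afford it. So the rule always selects from the exact core of the shortlist.

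The profile with $P_i=\{e_i\}$ for all $i$ is a Nash equilibrium. Nobody gains by withdrawing, and agent $n$ would drop from utility $1$ to $0$ by proposing $f$. Yet the group $\{1,\ldots,h,n\}$ blocks with $\{f\}$ for every $\lambda\leq(h+1)/2$ and every $\beta<H$.

Now use \CV{}, with $h\geq52$. For $R\subseteq\N\setminus\{n\}$, a family drawn from $L_R$ involves at most $5B=5h/19$ projects, none of which is $f$. Hence $s_n(\{f\})\geq14h/19\geq38=n/B$, and $\{f\}$ passes. Agent $n$ can thus secure utility $H$ by proposing everything. The fountain is therefore funded with probability one in every equilibrium.

\section{Axioms for End-to-End Rules}
\label{sec:axioms}

We now isolate the property that makes \CV{} work. For $\lambda\geq1$, call a non-empty bundle $T\subseteq\mathbb{P}$ a \emph{$\lambda$-objection} to $F$ at $\PP$ if
\[\E[v(T,F(\PP))]\ \geq\ \lambda\cdot\frac{n\,c(T)}{b}.\]

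\begin{definition}[Stability and Responsiveness]
A rule $F$ is \emph{$\lambda$-stable} if no $\lambda$-objection at any profile $\PP$ is contained in $\bigcup\PP$. It is \emph{$\lambda$-responsive} if, for every $\lambda$-objection $T$ at any profile $\PP$, every agent $j$, and every $P_j'\supseteq T$,
\[u_j(F(\PP_{-j},P_j'))\geq u_j(T)\quad\text{with probability one.}\]
\end{definition}

\noindent Stability is the usual requirement on the shortlist \citep{CJMW20,JMW20}. Responsiveness says that anyone who proposes an objection obtains something at least as good, whatever else she proposes with it.

\begin{lemma}
\label{lem:key}
Let $T$ be a non-empty feasible bundle with $\E[v(T,\X_B(\PP))]\geq n\,c(T)/B$. Then $T\not\subseteq\bigcup\PP$. Moreover, for every agent $j$ and every $P_j'\supseteq T$, we have $u_j(\X_B(\PP_{-j},P_j'))\geq u_j(T)$ with probability one.
\end{lemma}

\begin{proof}
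Since $v$ never exceeds $n$, we have $c(T)\leq B$, so $T$ is small. The family $\X_B(\PP)$ contains a draw from $L(\bigcup\PP,B)$. Hence $T\subseteq\bigcup\PP$ would contradict Lemma~\ref{lem:lottery}.

Fix $j$. Exactly one of $R$ and $\N\setminus R$ omits $j$; call it $R'$. The set $R'$ is uniform among the subsets of $\N\setminus\{j\}$, and $\X_B(\PP)$ contains a draw from $L_{R'}$. Therefore
\[s_j(T)\ \geq\ \E[v(T,\X_B(\PP))]\ \geq\ n\,c(T)/B.\]
The score does not depend on $P_j$, so $T$ also passes for $j$ at $(\PP_{-j},P_j')$. At that profile $T\in\T(P_j')$, so $j$ has a claim worth at least $u_j(T)$ to her. This claim belongs to every realisation of the family.
\end{proof}

\begin{theorem}
\label{thm:axioms}
\CV{} is $19$-stable and $19$-responsive.
\end{theorem}

\begin{proof}
By monotonicity, every agent values the union of a family at least as much as its best bundle. A $19$-objection is feasible and thus satisfies the hypothesis of Lemma~\ref{lem:key} with $B=b/19$. The two conclusions of that lemma give the two axioms.
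\end{proof}

\noindent Both axioms are preserved if further projects are added to the outcome. Any money left over can therefore be spent by any other rule.

\medskip

Randomisation can be avoided at a logarithmic price. Let $c_{\min}$ be the smallest cost of a conceivable project, and put $r=\lceil\log_2(2b/c_{\min})\rceil\geq1$.

\begin{proposition}
\label{prop:det}
There is a deterministic rule \DCV{} that is $(38r+1)$-stable and $(38r+1)$-responsive.
\end{proposition}

\begin{proof}
Set $B=b/(19r)$. Let $m_i$ be the lower median of $u_i(\X_B(\PP))$, and say that a family $\X$ \emph{serves} $i$ if $u_i(\X)\geq m_i$. Each agent is served with probability at least $1/2$. So for any set of agents, some family in the support of $\X_B(\PP)$ serves at least half of them. Choose $r$ such families in turn, each serving at least half of the agents not yet served. Fund the union $\pi$ of all their bundles, which is feasible by \eqref{eq:cost}.

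Let $T$ be non-empty. At most $n2^{-r}\leq n\,c(T)/b$ agents remain unserved. A served agent with $u_i(T)>u_i(\pi)$ has $u_i(T)>m_i$, so she strictly prefers $T$ to $\X_B(\PP)$ with probability at least $1/2$. Hence
\[v(T,\pi)\leq2\,\E[v(T,\X_B(\PP))]+n\,c(T)/b.\]
If $T$ is a $(38r+1)$-objection, this gives $\E[v(T,\X_B(\PP))]\geq n\,c(T)/B$. Lemma~\ref{lem:key} now yields both axioms, because at every profile the rule funds a whole family from the support.
\end{proof}

\section{First-Stage Incentives}
\label{sec:incentives}

We first determine how proportional a rule can be if it prevents manipulation in the first stage. We then turn to rules that allow it.

\subsection{First-Stage Strategy-Proofness}

\begin{definition}[First-Stage Strategy-Proofness]
A rule is \emph{first-stage strategy-proof} (FSSP) if, in every instance and for every $\PP_{-j}$, proposing $C_j$ maximises the expected utility of agent $j$ among all subsets of $C_j$.
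\end{definition}

\noindent This is an expected-utility counterpart of the restricted, anticipatory notion of \citep{REH21}. There, a truthful agent proposes only her ideal feasible subset of $C_j$. The lower bound below uses awareness sets with at most one project, so it holds under either reading of truthfulness.

\begin{theorem}
\label{thm:fssp}
If a rule for $n$ agents is FSSP and its outcome under truthful proposals is always in the $(\lambda,\beta)$-core, then $\lambda\beta\geq n$. This holds even for additive utilities and equal costs. Conversely, some FSSP rule guarantees the $(1,n)$-core under truthful proposals.
\end{theorem}

\begin{proof}
Fix $\gamma\in(0,1)$. There are projects $p_1,\ldots,p_n$, each of cost $b/\lambda$. Utilities are additive: agent $i$ values $p_i$ at $\gamma$ and every other project at $1$.

For $S\subseteq\N$, let $\PP^S$ be the profile in which each $i\in S$ proposes $\{p_i\}$ and the others propose nothing. This is the truthful profile when these are the awareness sets. Let $x_i(S)$ be the probability that $p_i$ is funded at $\PP^S$, and let $x(S)=\sum_{i\in S}x_i(S)$. Feasibility gives $x(S)\leq\lambda$. Also $x(\{j\})\geq1/\beta$ for every $j$, since otherwise $\N$ blocks with $\{p_j\}$.

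An agent $i\in S$ must not gain by withdrawing her project, so
\[x(S)-(1-\gamma)\,x_i(S)\ \geq\ x(S\setminus\{i\}).\]
Summing over $i\in S$, with $s=|S|$, gives $(s-1+\gamma)\,x(S)\geq\sum_{i\in S}x(S\setminus\{i\})$. Let $a_s$ be the average of $x(S)$ over the sets of size $s$. Then $(s-1+\gamma)\,a_s\geq s\,a_{s-1}$, and therefore
\[\lambda\ \geq\ a_n\ \geq\ \frac1\beta\prod_{s=2}^n\frac{s}{s-1+\gamma}.\]
As $\gamma\to0$, the product tends to $n$.

For the converse, pick an agent uniformly at random and fund her favourite feasible subset of her own proposal. This rule is FSSP. Under truthful proposals it gives agent $j$ an expected utility of at least $u_j(T)/n$ for every feasible $T\subseteq C_j$, so no group $(1,n)$-blocks.
\end{proof}

\subsection{Proportionality in Equilibrium}

Responsiveness does not prevent manipulation, but it limits the harm. An agent who knows an objection can always secure its value, so she withholds it only if she is well served anyway.

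\begin{proposition}
\label{prop:transfer}
Let $F$ be $\lambda$-responsive, and let $\pi$ be the outcome of a prudent distribution $\sigma$.
\begin{enumerate}
\item For every $\beta>2$, $\pi$ is in the $\big(\lambda\frac{\beta-1}{\beta-2},\beta\big)$-core.
\item If $\sigma$ is pure, then for every $\beta>1$, $\pi$ is in the $\big(\lambda\frac{\beta}{\beta-1},\beta\big)$-core.
\item If $\sigma$ is pure and $F$ is deterministic, then $\pi$ is in the $(\lambda,1)$-core.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose $G$ blocks with a bundle $T\subseteq C_j$, where $j\in G$. In the third case, put $\beta=1$. Let $\tau=\lambda\,n\,c(T)/b$, and let $\rho$ be the probability, over $\PP\sim\sigma$, that $T$ is a $\lambda$-objection at $\PP$. Prudence and responsiveness give
\begin{equation}
\label{eq:secure}
\E[u_j(\pi)]\ \geq\ \E[u_j(F(\PP_{-j},C_j))]\ \geq\ \rho\,u_j(T).
\end{equation}
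As $j$ belongs to the blocking group, $\rho<1/\beta$.

Let $V$ be the number of members of $G$ with $u_i(T)>u_i(\pi)$. Every member has $u_i(T)>0$ and $\E[u_i(\pi)/u_i(T)]<1/\beta$. Markov's inequality thus gives a lower bound on $\E[V]$. For an upper bound, note that $V\leq|G|$ always, and that $\E[V\mid\PP]<\tau$ whenever $T$ is not a $\lambda$-objection at $\PP$. Together,
\begin{equation}
\label{eq:count}
\Big(1-\frac1\beta\Big)|G|\ <\ \E[V]\ \leq\ \rho\,|G|+(1-\rho)\,\tau.
\end{equation}

In the first case, $\tau\leq\frac{\beta-2}{\beta-1}|G|$. The right-hand side of \eqref{eq:count} is then at most $\big(1-\frac{1-\rho}{\beta-1}\big)|G|<\big(1-\frac1\beta\big)|G|$, a contradiction.

If $\sigma$ is pure, then $\rho\in\{0,1\}$, so $\rho=0$. In the second case, $\tau\leq(1-\frac1\beta)|G|$, which contradicts \eqref{eq:count}. In the third case, $v(T,\pi)\geq|G|\geq\tau$. So $T$ is a $\lambda$-objection, which contradicts $\rho=0$.
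\end{proof}

We can now state our main result.

\begin{theorem}
\label{thm:main}
Assume monotone utilities and sincere voting, with arbitrary costs and awareness sets. The following hold for every prudent distribution, and hence for every Nash or coarse correlated equilibrium of the first stage.
\begin{enumerate}
\item Under \CV{}, the outcome is in the $(38,3)$-core. More generally, it is in the $(19+19/\varepsilon,\,2+\varepsilon)$-core for every $\varepsilon>0$. If the distribution is pure, it is in the $(19+19/\varepsilon,\,1+\varepsilon)$-core.
\item Under \SCV{}, the outcome is in the $(1,225)$-core.
\item Under \DCV{}, the outcome is in the $(76r+2,\,3)$-core, where $r=\lceil\log_2(2b/c_{\min})\rceil$. If the distribution is pure, it is in the $(38r+1,\,1)$-core.
\end{enumerate}
\end{theorem}

\begin{proof}
The first and third claims follow from Proposition~\ref{prop:transfer}, combined with Theorem~\ref{thm:axioms} and Proposition~\ref{prop:det} respectively.

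For the second claim, recall that $B=2b$ and that each bundle of the family is funded with probability at least $1/75$. At every profile $\PP$ and for every agent $i$, we thus have
\begin{equation}
\label{eq:bins}
\E[u_i(\SCV(\PP))]\geq\E[u_i(\X_B(\PP))]/75.
\end{equation}
Suppose $G$ $(1,225)$-blocks the outcome $\pi$ with $T\subseteq C_j$, where $j\in G$. Then $T$ is feasible and $n\,c(T)/B\leq|G|/2$. Let $\rho$ be the probability of a profile at which $T$ satisfies the hypothesis of Lemma~\ref{lem:key}. That lemma, prudence, and \eqref{eq:bins} give $\E[u_j(\pi)]\geq\rho\,u_j(T)/75$. Hence $\rho<1/3$.

Let $V$ count the members of $G$ with $u_i(T)>u_i(\X_B(\PP))$. Averaging \eqref{eq:bins} over $\PP$ shows that $\E[u_i(\X_B(\PP))]<u_i(T)/3$ for all $i\in G$. As in \eqref{eq:count}, we obtain
\[\tfrac23|G|\ <\ \E[V]\ \leq\ \rho\,|G|+(1-\rho)\,\tfrac12|G|\ <\ \tfrac23|G|,\]
a contradiction.
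\end{proof}

\noindent The unrestricted agents of \citep{REH21} see the other proposals and may copy them. In a pure equilibrium $\PP$ of such agents, we can apply the theorem with $C_j\cup\bigcup\PP$ in place of $C_j$. The guarantee then also covers bundles that combine a member's own ideas with shortlisted projects.

\medskip

The only deviation we used requires no knowledge of the other agents. The guarantee therefore extends to incomplete information. Suppose each agent privately knows her \emph{type}, which lies in a finite set and determines her utility function and awareness set. Types are drawn from a common prior, which may be correlated and which the rule does not know.

\begin{corollary}
Let $\pi$ be the outcome of a Bayes--Nash equilibrium of the first stage of \CV{}. Condition on a type $\theta_j$ of agent $j$ that has positive probability. Let $T\subseteq C_j$ and $G\ni j$ satisfy $c(T)\leq|G|\,b/(38n)$, and suppose that almost surely $u_i(T)>0$ for all $i\in G$. Then some $i\in G$ has $\E[u_i(\pi)/u_i(T)\mid\theta_j]\geq1/3$.
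\end{corollary}

\begin{proof}
Suppose not, and take all probabilities conditional on $\theta_j$. This fixes $u_j$ and $C_j$. Let $\rho$ be the probability that $T$ is a $19$-objection for the realised utilities and profile. The equilibrium condition for $\theta_j$ and responsiveness in each realisation give \eqref{eq:secure}, so $\rho<1/3$. Markov's inequality for the ratios $u_i(\pi)/u_i(T)$ then gives \eqref{eq:count} with $\beta=3$ and $\tau\leq|G|/2$. Its right-hand side is below $\frac23|G|$, a contradiction.
\end{proof}

\subsection{Limits of End-to-End Guarantees}

Our core requires one member of a group to know the entire bundle, and our rules shortlist every proposal. We finish by explaining both choices. The first argument uses the two-agent scenario of \citep{REH21}, in which each agent knows only the other's favourite project.

\begin{proposition}
Suppose a group $G$ may block with any bundle contained in $\bigcup_{j\in G}C_j$. Then there are no $\lambda$ and $\beta$ for which some rule has all its pure Nash equilibrium outcomes in the $(\lambda,\beta)$-core.
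\end{proposition}

\begin{proof}
Take two agents and two projects of cost $b/(2\lambda)$, with $C_1=\{p_1\}$ and $C_2=\{p_2\}$. Agent~1 values only $p_2$, and agent~2 values only $p_1$. Under every rule, it is a Nash equilibrium for both to propose nothing. Both get utility $0$, and together they block with $\{p_1,p_2\}$.
\end{proof}

The second argument shows that a shortlist chosen from the proposals alone must be long. It applies to the equal representation and median rules of \citep{REH21}.

\begin{proposition}
\label{prop:short}
Let $n$ be even. Suppose a rule funds projects only from a possibly random shortlist of cost at most $k\cdot b$, chosen without consulting the agents' preferences. If all its pure Nash equilibrium outcomes are in the $(\lambda,\beta)$-core, then $\lambda\beta\geq n/(4k)$.
\end{proposition}

\begin{proof}
Each agent $i\leq n/2$ is aware of a single project $p_i$ of cost $b/(2\lambda)$, and the others are aware of nothing. Suppose all projects are proposed. The shortlist holds at most $2\lambda k$ of them, so some $p_j$ is shortlisted with probability at most $4\lambda k/n$, whatever the preferences.

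Let $G$ consist of $j$ and the last $n/2$ agents. Give them utility $1$ if $p_j$ is funded and $0$ otherwise. Let all other agents have utility $0$ throughout. Proposing everything is then a Nash equilibrium, and $G$ blocks with $\{p_j\}$ unless $\beta\cdot4\lambda k/n\geq1$.
\end{proof}

\begin{table}
\centering
\begin{tabular}{llll}
\toprule
\textbf{Rule} & \textbf{First stage} & \textbf{Core parameters} & \textbf{Result}\\
\midrule
Any FSSP rule & Truthful & $\lambda\beta\geq n$ (tight) & Theorem~\ref{thm:fssp}\\
\CV{} & Any equilibrium & $(38,3)$ & Theorem~\ref{thm:main}\\
\SCV{} & Any equilibrium & $(1,225)$ & Theorem~\ref{thm:main}\\
\DCV{} & Any equilibrium & $(76r+2,\,3)$ & Theorem~\ref{thm:main}\\
\DCV{} & Pure equilibrium & $(38r+1,\,1)$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{End-to-end guarantees for monotone utilities and sincere voting, against bundles known to one member of the blocking group. Here $r=\lceil\log_2(2b/c_{\min})\rceil$.}
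\label{tab:summary}
\end{table}

\section{Conclusion}

We asked whether a PB process can be proportional when its participants control which projects reach the vote. Table~\ref{tab:summary} collects the answers. A rule that makes truthful proposals dominant has no better worst-case guarantee than random dictatorship. A rule that tolerates manipulation can reach a constant-factor core in every equilibrium, provided votes are sincere and a blocking bundle must be known to one member of the group.

Several questions remain open. We do not know whether a deterministic rule can be $\lambda$-responsive for a constant $\lambda$, and we have not optimised our constants. Our rules compare exponentially many bundles and average over all subsets of the agents, so efficient versions would be valuable. By Proposition~\ref{prop:short}, any version with a short ballot has to consult preferences while shortlisting. Finally, it remains to be seen which guarantees survive when the agents also vote strategically.

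\end{document}
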